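# Confidence Calibration Under Arbitrary Label Shift Reduces to Accuracy Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier's confidence should remain calibrated when class frequencies change. The usual remedy assumes a single target label distribution and tries to recover it. This paper determines what calibration needs when the labels are chosen by an adaptive adversary and are never revealed. The confusion matrix must be irreducible with positive diagonal, but it may be singular.

We show that minimax unbinned calibration over $T$ predictions is equivalent to estimating one number, the accuracy, from i.i.d. unlabeled data. The equivalence holds up to constants, sampling noise and a logarithmic factor in the sample size. We then find the optimal error for every such classifier. It converges to exactly half the largest accuracy gap that unlabeled data cannot detect. If that gap is zero and the output does not reveal correctness, the error is $\Theta(T^{-1/2})$, except in one explicitly described case where it is $\Theta(\sqrt{\log T/T})$. Both rates are polynomially faster than is possible in classical sequential calibration, where every outcome is revealed. Finally, for identifiable and regular calibration curves, the optimal calibration error at excess Brier score $\rho$ is $\Theta(T^{-1/2}\rho^{-1/4})$.

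## 1 Introduction

In diagnosis and fault detection, a confidence score decides whether a prediction is acted on or sent to a person. This works only if predictions made with confidence 70% are correct about 70% of the time. Class frequencies in these applications keep changing, and labels arrive late or never. A score calibrated on source data can therefore become unreliable without anyone noticing.

Most methods for this problem fall into two groups. The first uses the target label distribution or labeled target data (Hong et al., 2021; Sun et al., 2023). The second estimates that distribution from unlabeled data, typically through an invertible confusion matrix (Podkopaev & Ramdas, 2021; Popordanoska et al., 2024). The manuscript that motivates this work (Anonymous, n.d.) asks whether predicted-class calibration can avoid both requirements. Its method, TLFCC, compares the confidence distributions of correct and incorrect predictions. It treats one fixed shift, and its key identity is guaranteed only for two classes (Section 2.2).

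This paper takes up the strongest form of that question. Suppose the labels form an arbitrary sequence, so there is no fixed target distribution, and suppose even their frequencies cannot be recovered. When is calibration possible, and at what rate?

The answer rests on a property of predicted-class confidence. Through its Perron eigenvector, the confusion matrix tells us how to select predictions that are correct at one known rate under every label shift. Setting aside a suitable share of these predictions moves the accuracy of the remainder exactly onto a fixed grid. This removes the rounding error that slows down sequential calibration. Our contributions are:

- A finite-sample equivalence between adversarial label-free calibration and i.i.d. accuracy estimation, with no invertibility assumption (Theorems 1–3).
- The exact limiting error and, when it is zero, the exact minimax rate (Theorem 4).
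- The optimal trade-off between calibration error and Brier score (Theorems 5 and 6).
- Examples showing that an invertible confusion matrix is neither necessary nor sufficient for a nearly parametric rate (Section 5).

## 2 Background and Related Work

Fix a classifier with $K\ge2$ classes. Its output $Z$ lies in a standard Borel space and determines the predicted class $\hat Y$. A typical choice is $Z=(\hat Y,\hat S)$, where $\hat S$ is the top score. Let $H=\mathbf 1\{Y=\hat Y\}$.

Write $P_k$ for the law of $Z$ given $Y=k$, and $E_k$ for the corresponding expectation. The confusion matrix is $C_{kj}=P_k(\hat Y=j)$, and the recalls are $a_k=C_{kk}$. For a label distribution $q\in\Delta_{K-1}$, let $Q_q$ be the joint law of $(Y,Z)$, with expectation $E_q$. The output then has law $P_q=\sum_kq_kP_k$, and the accuracy is $a(q)=\sum_kq_ka_k$.

The $P_k$ are treated as known from the source domain; Section 3.2 discusses estimated ones. Unmarked norms are Euclidean. Asymptotic notation refers to $T\to\infty$ with the $P_k$ fixed.

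### 2.1 Confidence Calibration

**Definition 1. (Calibration Error)** *For reported confidences $c_1,c_2,\dots$,*
$$\mathrm{CE}_t=\sum_c\Big|\sum_{i\le t:\,c_i=c}(H_i-c)\Big|.$$

Thus $\mathrm{CE}_T/T$ is the unbinned expected calibration error. By the triangle inequality, it bounds every binned version and the Kolmogorov–Smirnov error.

In classical sequential calibration there are no features, and each outcome is revealed. Foster & Vohra (1998) showed that calibration is possible, and their approach gives error $O(T^{-1/3})$. Qiao & Valiant (2021) proved that $O(T^{-1/2})$ is impossible. Dagan et al. (2025) obtained a lower bound of $\Omega(T^{-0.457})$ and an upper bound of $O(T^{-1/3-\epsilon})$. Later work includes Dai & Fishelson (2026) and *Optimal Sequential Calibration* (2026). Okoroafor et al. (2024) and Hu et al. (2026) study calibration together with proper loss, again with revealed outcomes.

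Closest to our rounding idea is Gupta & Ramdas (2022). Their forecaster gives two nearby values and is scored on the one closer to the outcome. Ours gives one value and never sees the outcome.

### 2.2 Confidence Calibration Under Label Shift

**Definition 2. (Arbitrary Label Shift)** *In round $t\le T$, an adversary who knows all earlier rounds chooses $Y_t$. A fresh $Z_t\sim P_{Y_t}$ is drawn. The forecaster sees $Z_t$ and reports a possibly randomized $c_t\in[0,1]$. Neither $Y_t$ nor $H_t$ is ever revealed. The minimax error is*
$$\mathcal R_T=\inf_{\text{forecaster}}\ \sup_{\text{adversary}}\ \max_{t\le T}\ \frac{\mathbb E\,\mathrm{CE}_t}{T}.$$

The maximum over $t$ reflects that a deployment may end at any round. The forecaster cannot change the predicted class.

**Definition 3. (Connected Classifier)** *A classifier is connected if every $a_k>0$ and the directed graph with edges $\{k\to j:C_{kj}>0\}$ is strongly connected.*

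For example, a classifier is connected if its class-conditional laws are mutually absolutely continuous and it sometimes predicts each class.

Online label shift methods control classification error (Wu et al., 2021; Baby et al., 2023). They replace labels by unbiased surrogates, an idea from compound decision theory (Van Ryzin, 1966) that also underlies Lipton et al. (2018). Combining such surrogates with the approachability proof of Foster (1999) gives error of order $\sqrt{B/T}+1/B$ on a grid of $B$ values, which is $T^{-1/3}$ at best.

TLFCC replaces $Q(\hat S\mid Y\ne k,\hat Y=k)$ by its source counterpart. This is valid for $K=2$. For $K\ge3$, that law is a mixture over $j\ne k$ with weights proportional to $q_jC_{jk}$, so it generally changes with $q$. We do not use this replacement.

## 3 Method

This section answers three questions: 1) What stays calibrated under every shift? 2) How does it help to calibrate everything else? 3) Is the resulting error optimal?

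### 3.1 A Shift-Invariant Confidence Level

**Theorem 1. (Invariant Level)** *For a connected classifier, let $1/c^*$ be the spectral radius of $\mathrm{diag}(a)^{-1}C$. Then $0<c^*<1$, and there is a positive function $\ell$ of $\hat Y$, with maximum $1$, such that*
$$E_k[\ell\,(H-c^*)]=0\qquad\text{for every }k.\tag{1}$$
*There is also a unique $q^*\in\mathbb R^K$ with $\sum_kq^*_k=1$ and*
$$q^*_ja_j=c^*\sum_kq^*_kC_{kj}\qquad\text{for every }j.\tag{2}$$
*Its entries are positive. See Appendix B for proof.*

**Remark on Theorem 1:** Select each prediction with probability $\ell(\hat Y)$. By Eq. 1, the selected predictions have accuracy $c^*$ within every true class, and hence under every shift. This is a conditional confidence statement in the sense of Kiefer (1977). Eq. 2 says that all predicted classes have precision $c^*$ under $q^*$.

### 3.2 Label-Free Calibration

The method takes $\ell$, $c^*$, a number $\mu\in(0,1]$ with $E_k\ell\ge\mu$, and a statistic $\psi(Z)$ whose mean approximates the accuracy. Define
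$$J=\Big\lceil\frac{\log 2T}{\mu}\Big\rceil,\qquad B=2J+1,\qquad \mathcal G=\{c^*\}\cup\{c^*\pm2(1-\mu)^j:0\le j<J\}.\tag{3}$$
Let $\mathbf e_c$ denote the coordinate vectors of $\mathbb R^{\mathcal G}$, and let $\mathcal D=[c^*-2,c^*+2]\times[\mu,1]$. For a distribution $p$ on $\mathcal G\times\{0,1\}$, put
$$U(p;x,m)=\sum_{c,s}p(c,s)\,\big[(x-c^*)-(1-sm)(c-c^*)\big]\,\mathbf e_c .$$

**Algorithm 1.** Start with $X_0=0$. In round $t$:

1. Choose $p_t$ to minimize $\max_{(x,m)\in\mathcal D}\langle X_{t-1},U(p;x,m)\rangle$.
2. Draw $(c,s)\sim p_t$. Select $c^*$ with probability $s\,\ell(Z_t)$, and $c$ otherwise. Report the selected value, clipped to $[0,1]$.
3. Set $X_t=X_{t-1}+U(p_t;\psi(Z_t),\ell(Z_t))$.

**Theorem 2. (Label-Free Calibration)** *Let $c^*\in[0,1]$ and $0\le\ell(Z)\le1$. Suppose that for every $k$,*
$$|E_k\psi-a_k|\le\beta\le1,\quad \mathrm{Var}_k\,\psi\le\sigma^2,\quad |E_k[\ell(H-c^*)]|\le\beta',\quad E_k\ell\ge\mu.$$
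*Then, against every adversary and for every $t\le T$, Algorithm 1 satisfies*
$$\frac{\mathbb E\,\mathrm{CE}_t}{T}\le\beta+2\beta'+4(\sigma+4)\sqrt{\frac BT}.\tag{4}$$
*See Appendix C for proof.*

**Remark on Theorem 2:** Theorem 1 supplies $\beta'=0$. Removing predictions of accuracy $c^*$ pushes the accuracy of the remainder away from $c^*$ by an adjustable factor. A geometric grid can therefore be hit exactly, and Eq. 4 has no $1/B$ term. The classical lower bounds do not apply because the selection uses the current output.

The update itself is Blackwell's (1956) strategy with estimated payoffs, as used in partial monitoring (Kwon & Perchet, 2017). The new ingredient is a rounding step whose effect is known without identifying the label distribution.

**Empirical Computation:** Step 1 is a matrix game with at most $2B$ rows and four columns, the corners of $\mathcal D$. The inputs can be computed from a connected empirical confusion matrix $\hat C$, with $\psi$ a function of $\hat Y$. Let $\epsilon=\max_k\|\hat C_{k\cdot}-C_{k\cdot}\|_1$. Then $\beta'\le\epsilon$, the bias $\beta$ exceeds its empirical value by at most $(1+\|\psi\|_\infty)\epsilon$, and $\min_kE_k\ell$ falls below its empirical value by at most $\epsilon$.

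### 3.3 Theoretical Guarantee

Define the minimax error of accuracy estimation from $n$ i.i.d. unlabeled outputs by
$$\mathcal A_n=\inf_{\hat a}\ \sup_q\ \mathbb E_{Z_1,\dots,Z_n\sim P_q}\,|\hat a-a(q)|.$$

**Theorem 3. (Calibration Is Accuracy Estimation)** *For a connected classifier, take $\ell$ from Theorem 1, $\mu=\min_kE_k\ell$, and $B$ from Eq. 3. If $n=\lfloor T/B\rfloor\ge1$, then*
$$\mathcal A_T-\frac1{2\sqrt T}\ \le\ \mathcal R_T\ \le\ 41\,\mathcal A_n+\frac{16}{\sqrt n}.$$
*See Appendix D for proof.*

**Remark on Theorem 3:** The comparison holds for each classifier separately. The number of classes and the conditioning of $C$ matter only through $\mu$ and the difficulty of estimating accuracy. Class proportions that are hard to estimate but do not affect accuracy cause no error.

To state the exact rates, define the undetectable accuracy gap
$$\omega=\tfrac12\max\{|a(q)-a(q')|:P_q=P_{q'}\}.$$
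Call the classifier *degenerate* if its recalls are not all equal and $H$ is independent of $Z$ under $Q_{q^*}$. If $H$ is almost surely a function of $Z$ under the uniform prior, then $\mathcal R_T=0$. We exclude that trivial case from now on.

**Theorem 4. (Classification of Rates)** *For every connected classifier:*

1. *$\omega\le\mathcal R_T\le\omega+O(\sqrt{\log T/T})$.*
2. *If $\omega=0$ and the classifier is not degenerate, then $\mathcal R_T=\Theta(T^{-1/2})$.*
3. *If $\omega=0$ and the classifier is degenerate, then $\mathcal R_T=\Theta(\sqrt{\log T/T})$.*

*See Appendix E for proof.*

**Remark on Theorem 4:** Calibration is possible exactly when unlabeled outputs determine the accuracy, and it is then possible at a nearly parametric rate.

The theorem also gives a precise role to the confidence distributions used by TLFCC. Anonymous (n.d.) calls a score a *pole* if correct and incorrect predictions of a class have the same density there. For $Z=(\hat Y,\hat S)$, Eq. 2 shows that independence under $Q_{q^*}$ means that almost every score is a pole. For $Z=\hat Y$, this independence always holds. So when recalls differ and accuracy is identifiable from $\hat Y$, a method that sees only predicted classes must pay the factor $\sqrt{\log T}$. Any score that carries information about correctness under the single prior $q^*$ removes it.

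## 4 Preserving Sharpness

Algorithm 1 does not try to separate easy inputs from hard ones. This section adds that requirement, measured by the Brier score $\mathrm{Br}=T^{-1}\sum_t(H_t-c_t)^2$.

Let $W$ be a function of $Z$, such as $\hat S$ or $Z$ itself, with calibration curve $\eta_q(W)=Q_q(H=1\mid W)$. We make two assumptions.

- **Identifiable curve.** If $P_q=P_{q'}$, then $(W,H)$ has the same law under $Q_q$ and $Q_{q'}$.
- **Informative score.** $\kappa=\inf_qE_q(\eta_q(W)-a(q))^+>0$.

The first does not require $q$ to be identifiable. By Lemma 2 in Appendix A, it yields a map $g(z)\in\mathbb R^K$ and a number $G\ge1$ such that $\|g(z)\|_1\le G$ and
$$\sum_jE_k[g_j(Z)]\,E_j[F(W,H)]=E_k[F(W,H)]\quad\text{for all }k\text{ and bounded }F.\tag{5}$$
For instance, if all recalls are at least $1/2+\gamma$, then row $\hat Y$ of $C^{-1}$ works with $G=1/(2\gamma)$.

Call the curve *$\Lambda$-regular* if, under every $Q_q$, the law of $\operatorname{logit}\eta_q(W)$ has density at most $\Lambda$ apart from atoms at $\pm\infty$. Let $\Gamma\in[1,\infty]$ be one plus the largest $\chi^2$-divergence between two class-conditional laws of $W$.

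A *reference method* chooses, before each round and from past outputs, a map $f_t$ from values of $W$ to $[0,1]$. It then reports $f_t(W_t)$.

**Theorem 5. (Sharp Calibration)** *Given $N$ reference methods and an integer $B\ge8/\kappa$, there is a forecaster such that, for every adversary, every $t\le T$ and every reference $f$,*
$$\frac{\mathbb E\,\mathrm{CE}_t}{T}\le8G\sqrt{\frac{B+1}T},\qquad \mathbb E[\mathrm{Br}-\mathrm{Br}(f)]\le2\rho_B+\min\Big\{2G\sqrt{\frac{\log3N}{T}},\ \frac{8G^2\Gamma\log 3N}{T}\Big\}.$$
*One can take $\rho_B=11/B$ in general, and $\rho_B=120(1+\Lambda)/B^2$ for a $\Lambda$-regular curve. See Appendix F for proof.*

**Remark on Theorem 5:** Sun et al. (2023) prove the same orders in $B$, up to logarithms, for histogram binning with i.i.d. *labeled* data. Here the labels are adversarial and unseen. Any existing label-free recalibration of $W$ can serve as a reference, so it can be made calibrated at a small cost in Brier score.

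For the matching lower bound, consider forecasters that see the current output through $W$ and past outputs in full. This is no restriction when $W=Z$. Let $\mathrm{Br}^*(q)=E_q(H-\eta_q(W))^2$. Define $\mathcal R_T(\rho)$ like $\mathcal R_T$, but only over such forecasters that satisfy
$$\mathbb E\,\mathrm{Br}\le\mathrm{Br}^*(\bar q)+\rho$$
on every fixed label sequence, where $\bar q$ is the vector of its label frequencies.

**Theorem 6. (Optimal Trade-Off)** *Suppose also that the curve is $\Lambda$-regular and $\Gamma<\infty$. There is a constant $C_0$ such that, uniformly for $C_0\log T/T\le\rho\le1$,*
$$\mathcal R_T(\rho)=\Theta\big(T^{-1/2}\rho^{-1/4}\big).$$
*See Appendix G for proof.*

**Remark on Theorem 6:** The lower bound uses i.i.d. labels from a known distribution. Knowing the target label distribution, and knowing that it never changes, therefore improves this trade-off by at most a constant factor.

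## 5 Examples

### 5.1 Invertibility Is Not Necessary

Let $Z=\hat Y$, $0\le\epsilon\le0.1$, and
$$C=\begin{pmatrix}0.8&0.1&0.1\\0.2&0.4+\epsilon&0.4-\epsilon\\0.2&0.4-\epsilon&0.4+\epsilon\end{pmatrix}.$$
Estimating $q_2-q_3$ to small constant error takes order $\epsilon^{-2}$ samples, and is impossible at $\epsilon=0$. However,
$$\psi=0.4+\epsilon+(0.4-\epsilon)\,\frac{\mathbf 1\{\hat Y=1\}-0.2}{0.6}$$
has $\beta=0$ and $\sigma\le1/3$, and we may take $\mu=0.1$. Theorem 2 gives error $O(\sqrt{\log T/T})$ uniformly in $\epsilon$.

### 5.2 Invertibility Is Not Sufficient

**Theorem 7. (Connectedness Cannot Be Dropped)** *Let $K=4$ and $Z=\hat Y$. Suppose class $1$ is always predicted correctly, and each class $k\ge2$ is predicted as $k$ or $k-1$ with equal probability. Then $C$ is invertible, but $\mathcal R_T=\Omega(T^{-7/15})$. See Appendix H for proof.*

### 5.3 Gaussian Scores

Let $K=2$ and $W=Z\sim N(\pm m,1)$ with $m>0$, and let $\hat Y$ threshold $Z$ at any finite value. For interior $q$, the logit of $\eta_q$ is affine with slope $\pm2m$ on each side of the threshold. At the two vertices, $\eta_q\in\{0,1\}$. Hence the curve is regular, and it is identifiable with $\Gamma=e^{4m^2}$.

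The quantity $E_q(\eta_q-a(q))^+=\sup_A\mathrm{Cov}_q(H,\mathbf 1\{W\in A\})$ is positive and continuous in $q$, so $\kappa>0$. Theorems 4(2), 5 and 6 all apply.

## 6 Discussion

**Why Predicted-Class Calibration Is Special:** A calibrated probability vector must have mean $q$. Calibrating the whole vector is therefore impossible when $q$ is not identifiable. A calibrated confidence must have mean $a(q)$. Theorems 3 and 4 show that, for connected classifiers, this one necessary condition is essentially the only obstacle.

**Limitations and Future Work:** The constant $\mu$ can be small when there are many weakly connected classes, and we do not determine the best dependence on it. All guarantees are in expectation, and the forecasters are randomized. The lower bounds in Theorems 4(3) and 7 use the maximum over $t$ in Definition 2. Section 4 assumes known class-conditional laws and leaves open the best sharpness when accuracy is identifiable but the curve is not. No experiments are reported.

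## 7 Conclusion

For connected classifiers, label-free confidence calibration needs neither a fixed target label distribution nor an invertible confusion matrix. Its difficulty is that of estimating accuracy. Whenever accuracy is identifiable, a shift-invariant confidence level gives a nearly parametric rate on every label sequence.

## References

Anonymous. Target label-free confidence calibration under label shift. Manuscript under double-blind review, n.d.

D. Baby, S. Garg, T.-C. Yen, S. Balakrishnan, Z. Lipton, and Y.-X. Wang. Online label shift: Optimal dynamic regret meets practical algorithms. *NeurIPS*, 2023.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

N. Collina, J. Lu, G. Noarov, and A. Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.

Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, and P. Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. *STOC*, 2025.

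E. Dai and M. Fishelson. Explicit asymptotic bounds for sequential calibration beyond $T^{2/3}$. arXiv:2610.07623, 2026.

D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

K. Fan. Minimax theorems. *PNAS*, 1953.

D. Foster. A proof of calibration via Blackwell's approachability theorem. *Games Econ. Behav.*, 1999.

D. Foster and R. Vohra. Asymptotic calibration. *Biometrika*, 1998.

C. Gupta and A. Ramdas. Faster online calibration without randomization: Interval forecasts and the power of two choices. *COLT*, 2022.

Y. Hong, S. Han, K. Choi, S. Seo, B. Kim, and B. Chang. Disentangling label distribution for long-tailed visual recognition. *CVPR*, 2021.

L. Hu, K. Tian, and C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.

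J. Kiefer. Conditional confidence statements and confidence estimators. *JASA*, 1977.

J. Kwon and V. Perchet. Online learning and Blackwell approachability with partial monitoring: Optimal convergence rates. *AISTATS*, 2017.

Z. Lipton, Y.-X. Wang, and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

P. Okoroafor, R. Kleinberg, and W. Sun. Faster recalibration of an online predictor via approachability. *AISTATS*, 2024.

*Optimal Sequential Calibration.* arXiv:2612.31356, 2026.

A. Podkopaev and A. Ramdas. Distribution-free uncertainty quantification for classification under label shift. *UAI*, 2021.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

T. Popordanoska, G. Radevski, T. Tuytelaars, and M. Blaschko. LaSCal: Label-shift calibration without target labels. *NeurIPS*, 2024.

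M. Qiao and G. Valiant. Stronger calibration lower bounds via sidestepping. *STOC*, 2021.

Z. Sun, D. Song, and A. Hero. Minimum-risk recalibration of classifiers. *NeurIPS*, 2023.

J. Van Ryzin. The sequential compound decision problem with $m\times n$ finite loss matrix. *Ann. Math. Statist.*, 1966.

R. Wu, C. Guo, Y. Su, and K. Weinberger. Online adaptation to label distribution shift. *NeurIPS*, 2021.

# Appendix

## A Auxiliary Lemmas

We use the minimax theorem of Fan (1953) in the following form. For a real convex–concave function on a product of convex sets, infimum and supremum can be exchanged if one set is compact and the function is continuous in that variable.

Let $\mathbb E^t$ denote expectation given $Y_t$ and all earlier rounds. A *rule* $\pi$ reports the value $c$ with probability $\pi_c(Z)$. Its *bias vector* in class $k$ is
$$b(\pi,k)=\big(E_k[\pi_c(Z)(H-c)]\big)_c .$$

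**Lemma 1.** *Let the forecasts lie in a fixed set of at most $B$ reals, with $|H_t-c_t|\le3$, and put $\xi_t=(H_t-c_t)\mathbf e_{c_t}$. Let $u_t$ be vectors determined by the end of round $t$, and let $X_t=\sum_{i\le t}u_i$. Suppose $\mathbb E^t\|u_t\|^2\le M^2$ with $M\ge3$, and $\|\mathbb E^t[\xi_t-u_t]\|_1\le\beta$. Then*
$$\mathbb E\,\mathrm{CE}_t\le\beta t+\sqrt B\Big(\sqrt{\mathbb E\|X_t\|^2}+2M\sqrt t\Big).\tag{6}$$
*If also $\mathbb E^t\langle X_{t-1},u_t\rangle\le\|X_{t-1}\|/T$ in every round, then $\mathbb E\,\mathrm{CE}_t\le\beta T+4M\sqrt{BT}$ for $t\le T$.*

*Proof.* We have $\mathrm{CE}_t=\|\sum_{i\le t}\xi_i\|_1$. This sum equals $X_t$, plus $\sum_i\mathbb E^i[\xi_i-u_i]$, plus a martingale with second moment at most $(M+3)^2t\le4M^2t$. The Cauchy–Schwarz inequality gives Eq. 6.

For the last claim, $x_t=\sqrt{\mathbb E\|X_t\|^2}$ satisfies $x_t^2\le(x_{t-1}+1/T)^2+M^2$. Induction gives $x_t\le t/T+M\sqrt t\le2M\sqrt T$. □

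**Lemma 2.** *Let $\mathcal N=\{v\in\mathbb R^K:\sum_kv_kP_k=0\}$.*

1. *$\{(E_k\psi)_k:\psi(Z)\text{ bounded}\}=\mathcal N^\perp$.*
2. *Some bounded $\psi$ has $\max_k|E_k\psi-a_k|=\omega$.*
3. *If the curve is identifiable, some bounded $g$ satisfies Eq. 5.*

*Proof.* The left side of (1) is a subspace whose orthogonal complement is $\mathcal N$.

Every $v\in\mathcal N$ has coordinate sum zero. So the unit $\ell_1$-ball of $\mathcal N$ is $\{(q-q')/2:P_q=P_{q'}\}$. By norm duality, the $\ell_\infty$-distance from $(a_k)_k$ to $\mathcal N^\perp$ is $\omega$. This proves (2).

For (3), let $\Pi$ be the orthogonal projector onto $\mathcal N^\perp$. By (1), choose $g_j$ with $E_kg_j=\Pi_{kj}$. Identifiability places $(E_jF)_j$ in $\mathcal N^\perp$, so $\Pi$ fixes it. □

The next lemma is used in the lower bounds. Blocks with early stopping follow Qiao & Valiant (2021). Forcing many distinct forecasts and then adding up their noise is also the strategy of Collina et al. (2026).

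**Lemma 3.** *Let the labels be independent with predetermined laws. Put $\eta_t=\Pr(H_t=1\mid Z_t)$ and $R=\max_{t\le T}\mathbb E\,\mathrm{CE}_t$. For every interval $I$ of rounds and every measurable $\varphi$ with $|\varphi|\le1$,*
$$\Big|\mathbb E\sum_{t\in I}\varphi(c_t)(\eta_t-c_t)\Big|\le2R.\tag{7}$$
*Let $0<\tau\le1/2$, and let $n(A)$ count the rounds with $c_t\in A$ and $\eta_t\in[\tau,1-\tau]$. For any disjoint sets $A_j$,*
$$R\ge\frac\tau4\,\mathbb E\sum_c\sqrt{n(\{c\})}\ge\frac\tau4\sum_j\mathbb E\sqrt{n(A_j)}.\tag{8}$$

*Proof.* Condition on all outputs and on the forecaster's randomness. This fixes the forecasts, because no label is revealed. The $H_t$ are then independent Bernoulli variables with means $\eta_t$. So $\eta_t$ may be replaced by $H_t$ in Eq. 7, and the resulting sum is bounded by the sum of the calibration errors at the two ends of $I$.

For Eq. 8, let $H'_t$ be conditionally independent copies. Then $H_t-H'_t$ is distributed as a random sign times an independent Bernoulli variable of mean $2\eta_t(1-\eta_t)$. This mean is at least $\tau$ on the counted rounds. Apply Jensen's inequality to the Bernoulli factors, and then Khintchine's inequality $\mathbb E|\sum\pm x_t|\ge\|x\|/\sqrt3$. Conditionally,
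$$2\,\mathbb E\Big|\sum_{t:c_t=c}(H_t-c)\Big|\ge\mathbb E\Big|\sum_{t:c_t=c}(H_t-H'_t)\Big|\ge\tau\sqrt{n(\{c\})/3}.$$
Sum over $c$. The second inequality in Eq. 8 is subadditivity of the square root. □

## B Proof of Theorem 1

Strong connectivity gives $a_k<1$. The matrix $A=\mathrm{diag}(a)^{-1}C$ is nonnegative and irreducible, with row sums $1/a_k>1$. By the Perron–Frobenius theorem, its spectral radius $1/c^*$ exceeds $1$ and is a simple eigenvalue with positive left and right eigenvectors.

Let $\ell$ be the right eigenvector, scaled to have maximum $1$. Then
$$E_k[H\ell]=a_k\ell_k=c^*(C\ell)_k=c^*E_k\ell,$$
which is Eq. 1. Eq. 2 says that $(q^*_ka_k)_k$ is a left eigenvector for the same eigenvalue. This gives existence, uniqueness and positivity of $q^*$. □

## C Proof of Theorem 2

Clipping cannot increase $\mathrm{CE}_t$. For $c>1$ we have $H-c\le H-1\le0$, the case $c<0$ is symmetric, and merging groups of rounds only lowers the error. We therefore apply Lemma 1 to the unclipped values, with $u_t=U(p_t;\psi(Z_t),\ell(Z_t))$.

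**Size.** We have $|H_t-c_t|\le3$ and $\|u_t\|\le|\psi(Z_t)-c^*|+2$. Since $|E_k\psi-c^*|\le2$, we may take $M=\sigma+4$.

**Bias.** Put $\epsilon_k=E_k[\ell(H-c^*)]$. Given $Y_t=k$ and the pair $(c,s)$, the mean of $\xi_t$ is
$$s\epsilon_k\mathbf e_{c^*}+E_k[(1-s\ell)(H-c)]\mathbf e_c=s\epsilon_k(\mathbf e_{c^*}-\mathbf e_c)+\big[(a_k-c^*)-(1-sE_k\ell)(c-c^*)\big]\mathbf e_c .$$
Since $U$ is affine in $(x,m)$, we have $\mathbb E^tu_t=U(p_t;E_k\psi,E_k\ell)$. Averaging over $(c,s)$ gives $\|\mathbb E^t[\xi_t-u_t]\|_1\le\beta+2\beta'$.

**Rounding.** We claim that every $(x,m)\in\mathcal D$ admits a $p$ with $\|U(p;x,m)\|\le1/T$.

If $|x-c^*|\le2(1-\mu)^J$, take $c=c^*$ and use $2(1-\mu)^J\le1/T$. Otherwise some $c\in\mathcal G$ has
$$r=\frac{x-c^*}{c-c^*}\in(1-\mu,1].$$
Take this $c$, and take $s=1$ with probability $(1-r)/m\in[0,1]$. Then $U(p;x,m)=0$.

By the minimax theorem, the game in Step 1 has value at most $\|X_{t-1}\|/T$. Since $(E_k\psi,E_k\ell)\in\mathcal D$ for every $k$, the last condition of Lemma 1 holds, and Eq. 4 follows. □

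## D Proof of Theorem 3

**Lower bound.** Under i.i.d. labels, the average forecast is within $\mathrm{CE}_T/T$ of the average of the $H_t$. The latter has expected distance at most $1/(2\sqrt T)$ from $a(q)$. So the average forecast is an accuracy estimator, and $\mathcal A_T\le\mathcal R_T+1/(2\sqrt T)$.

**Upper bound.** We construct $\psi$ using the known duality between linear estimators and two-point lower bounds (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009; Polyanskiy & Wu, 2019). The argument is included for completeness.

Fix $\alpha>\mathcal A_n$. For bounded $\psi$ and priors $q,q',\nu$, let
$$\Psi=\tfrac12\big[(E_q\psi-a(q))-(E_{q'}\psi-a(q'))\big]+\frac{E_\nu\psi^2}{16\alpha n}.$$
Write $f_q$ for the density of $P_q$ with respect to $\sum_kP_k$. Put $d=|a(q)-a(q')|$ and $\chi=\int(f_q-f_{q'})^2/f_\nu$. Pointwise minimization and truncation give
$$\inf_\psi\Psi\le d/2-\alpha n\chi,$$
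where the right side is $-\infty$ if $\chi=\infty$.

Suppose $\chi<\infty$, and let $s=1/(2\max\{1,\sqrt{n\chi}\})$. The priors $(1-s)\nu+sq$ and $(1-s)\nu+sq'$ have accuracy gap $sd$. Their output laws have $\chi^2$-divergence at most $2s^2\chi$. By Pinsker's inequality, the $n$-sample laws have total variation distance at most $\sqrt{ns^2\chi}\le1/2$. Le Cam's two-point bound gives $\alpha\ge sd/4$. Therefore
$$d/2\le4\alpha\max\{1,\sqrt{n\chi}\}\le4\alpha+\alpha n\chi .$$

Thus $\inf_\psi\Psi\le4\alpha$ for all $q,q',\nu$. The function $\Psi$ is convex in $\psi$ and affine in $(q,q',\nu)$. By the minimax theorem, one $\psi$ satisfies $\Psi\le5\alpha$ for all $q,q',\nu$.

For this $\psi$, the numbers $E_k\psi-a_k$ lie in an interval of length $10\alpha$, and $E_k\psi^2\le80n\alpha^2$. After adding a constant to $\psi$, we have $\beta\le5\alpha$ and $\sigma\le9\alpha\sqrt n$.

If $5\alpha\le1$, Theorem 2 and $B/T\le1/n$ give $\mathcal R_T\le41\alpha+16/\sqrt n$. Otherwise this bound is trivial. Let $\alpha\downarrow\mathcal A_n$. □

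## E Proof of Theorem 4

**Part 1.** The upper bound follows from Theorems 1 and 2 and Lemma 2(2). It also gives the upper bound in Part 3.

If $P_q=P_{q'}$, the expected average forecast is the same under i.i.d. labels from $q$ and from $q'$. It is at distance at least $|a(q)-a(q')|/2$ from one of the two accuracies. Hence $\mathcal R_T\ge\omega$.

**Part 2, lower bound.** Use i.i.d. uniform labels. Since $Z$ does not determine $H$, some $\tau>0$ has $p=\Pr(\tau\le\eta_t\le1-\tau)>0$. Eq. 8 with the single set $[0,1]$, together with $\sqrt n\ge n/\sqrt T$ for $n\le T$, gives $R\ge\tau p\sqrt T/4$.

**Part 2, upper bound.** If all recalls are equal, report their common value. The cumulative error is then the absolute value of a martingale, with expectation at most $\sqrt T/2$.

Otherwise $H$ is not independent of $Z$ under $Q_{q^*}$. Define the linear space
$$V=\{\phi(Z)\text{ bounded}:(E_k[H\phi])_k\in\mathcal N^\perp\}.$$
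It contains $1$ because $\omega=0$. It contains $\ell$ by Eq. 1 and Lemma 2(1).

*Claim: for every $q$, some $\phi\in V$ has $\mathrm{Cov}_q(H,\phi)\ne0$.*

Suppose this fails at $q$. Taking $\phi=\ell$ gives $(c^*-a(q))E_q\ell=0$, so $a(q)=c^*$. For $u\in\mathbb R^K$, define
$$L_u(\phi)=\sum_ku_kE_k[\phi\,(H-c^*)].$$
Then $L_q$ vanishes on $V$. Also, $V$ is the common kernel of the finite-dimensional space of functionals $\{L_v:v\in\mathcal N\}$. Hence $L_q=L_v$ for some $v\in\mathcal N$, that is, $L_{q-v}=0$.

Testing against $\mathbf 1\{\hat Y=j\}$ shows that $q-v$ solves Eq. 2. Its coordinates sum to $1$, so $q-v=q^*$. But $L_{q^*}=0$ means $E_{q^*}[H\mid Z]=c^*$, a contradiction. This proves the claim.

By rescaling and compactness of the simplex, there are $\phi_1,\dots,\phi_r\in V$ with values in $[0,1]$, and $h>0$ with $1/h$ an integer, such that
$$\max_i\mathrm{Cov}_q(H,\phi_i)\ge h\qquad\text{for every }q.$$
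Let $V_0=\mathrm{span}(1,\phi_1,\dots,\phi_r)$. Consider the compact convex set of rules on $\{0,h,2h,\dots,1\}$ whose components lie in $V_0$.

For each $q$, this set contains an exactly calibrated rule. Write $a(q)=c+uh$, where $c$ and $c+h$ are grid points and $0\le u\le1$. Take a maximizing $\phi=\phi_i$ and set
$$\pi_{c+h}=u+hu(1-u)\frac{\phi-E_q\phi}{\mathrm{Cov}_q(H,\phi)},\qquad\pi_c=1-\pi_{c+h}.$$
The correction has absolute value at most $u(1-u)$, so these are probabilities. Moreover,
$$E_q[\pi_{c+h}(H-c-h)]=-hu(1-u)+hu(1-u)=0.$$
The mean forecast is $a(q)$, so the bias at $c$ also vanishes.

By the minimax theorem, for every vector $X_{t-1}$ there is a rule $\pi$ in the set with $\langle X_{t-1},b(\pi,k)\rangle\le0$ for all $k$. Play this rule in round $t$.

By Lemma 2(1), there is a linear map $\phi\mapsto\psi_\phi$ from $V_0$ to bounded functions with $E_k\psi_\phi=E_k[H\phi]$. Put
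$$u_t=\big(\psi_{\pi_c}(Z_t)-c\,\pi_c(Z_t)\big)_c .$$
Its conditional mean is $b(\pi,Y_t)$. Since $V_0$ is finite-dimensional, it is bounded independently of $T$. Lemma 1 with $\beta=0$ gives $\mathbb E\,\mathrm{CE}_t=O(\sqrt T)$.

**Part 3, lower bound.** Summing Eq. 2 gives $a(q^*)=c^*$. Choose $k,l$ with $a_k\ne a_l$, and put
$$q^\delta=q^*+\delta\,\frac{\mathbf e_k-\mathbf e_l}{a_k-a_l}.$$
For small $\delta>0$, this is a prior with accuracy $c^*+\delta$. The density of $Q_{q^\delta}$ with respect to $Q_{q^*}$ is uniformly $1+O(\delta)$, and $E_{q^*}[H\mid Z]=c^*$. So there is a constant $L\ge1$ such that, for all small $\delta$,
$$|E_{q^\delta}[H\mid Z]-c^*|\le L\delta .$$

Use $M=\lfloor\log T/(8\log4L)\rfloor$ blocks of $n=\lfloor T/M\rfloor$ rounds, with fixed labels in any leftover rounds. In block $j$, draw labels independently from $q^{\delta_j}$, where $\delta_j=T^{-1/4}(4L)^j\le T^{-1/8}$. The intervals
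$$A_j=(c^*+\delta_j/2,\ c^*+2L\delta_j]$$
are disjoint. Take $T$ large. Then all $\eta_t$ in the blocks lie in $[\tau,1-\tau]$, where $\tau=\min(c^*,1-c^*)/2$. We may assume $R\le T^{3/5}$, since otherwise the bound already holds.

Within block $j$, we have $\mathbb E\sum_t(\eta_t-c^*)=n\delta_j$. Split this sum according to the position of $c_t$.

- Rounds below $A_j$ contribute at most $n\delta_j/2+2R$, by Eq. 7.
- Rounds above $A_j$ satisfy $\eta_t-c^*\le c_t-\eta_t$, so they contribute at most $2R$, again by Eq. 7.
- The $n_j$ rounds in $A_j$ contribute at most $L\delta_j\,\mathbb En_j$.

Since $4R\le n\delta_j/4$ for large $T$, we get $\mathbb En_j\ge n/(4L)$. Eq. 8 and $\sqrt{n_j}\ge n_j/\sqrt n$ now give
$$R\ge\frac{\tau M\sqrt n}{16L}=\Omega(\sqrt{T\log T}).\qquad\square$$

## F Proof of Theorem 5

We first show that a calibration curve can be rounded with no bias and little loss of sharpness.

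**Lemma 4.** *Let $0=\gamma_0<\dots<\gamma_B=1$, $h_i=\gamma_i-\gamma_{i-1}$ and $h=\max_ih_i$. Let $\eta\in[0,1]$ be a random variable with $E(\eta-E\eta)^+\ge5h$, and put $m_i=\Pr(\gamma_{i-1}<\eta<\gamma_i)$. Then there is a randomized, grid-valued function $c$ of $\eta$ with*
$$E[\eta\mid c]=c,\qquad E(c-\eta)^2\le\rho:=2h^2+6\max_im_ih_i .$$

*Proof.* The randomized rules form a weak-* compact convex set, on which the cost and the constraints are affine and continuous. Introduce multipliers $\theta_i$ for the constraints and minimize pointwise. By the minimax theorem, it suffices to show $EF(\eta)\le\rho$ for every $\theta\in\mathbb R^{B+1}$, where
$$F(x)=\min_i\{(x-\gamma_i)^2+\theta_i(x-\gamma_i)\}.$$

Let $I_i=[\gamma_{i-1},\gamma_i]$ and $s_i=\max_{I_i}F/h_i$. Call $i$ *steep* if $s_i>2h$. Since $F\le0$ on the grid, the maximum on a steep interval is attained at an interior point $x_i$.

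The terms with indices $i-1$ and $i$ are both at least $s_ih_i$ at $x_i$. This gives $\theta_{i-1}\ge s_i-h\ge s_i/2$ and $\theta_i\le-s_i/2$. Consequently, for steep $i$,
$$F(x)\le d\,(d-s_i/2)\qquad\text{whenever }d=\mathrm{dist}(x,I_i)>0.\tag{9}$$

*Case 1: some $s_i\ge4$.* Then $i$ is steep, and Eq. 9 gives $F(x)\le s_i\big(h-\mathrm{dist}(x,I_i)/4\big)$ on all of $[0,1]$. For every real $y$, we have $E|\eta-y|\ge E(\eta-E\eta)^+\ge5h$. Taking $y\in I_i$ shows $E\,\mathrm{dist}(\eta,I_i)\ge4h$. Hence $EF(\eta)\le0$.

*Case 2: all $s_i<4$.* For steep $i<j$, Eq. 9 and $F(x_j)>0$ give $x_j-x_i>s_i/2$. So the steep $s_i$ other than the last sum to at most $2$, and all of them sum to at most $6$. Thus
$$EF(\eta)\le2h^2+\sum_{i\text{ steep}}m_ih_is_i\le\rho.\qquad\square$$

**The grid.** Take $\gamma_i=(1-\cos(\pi i/B))/2$. Then $h\le\pi/(2B)\le\kappa/5$, so Lemma 4 applies to $\eta_q(W)$ for every $q$. In general $\rho\le7h\le11/B$.

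Now suppose the curve is regular. The two end intervals have length at most $\pi^2/(4B^2)$. For $x=(1-\cos u)/2$,
$$\frac{dx}{du}=\frac{\sin u}2,\qquad\frac{d\operatorname{logit}x}{du}=\frac2{\sin u}.$$
On each remaining interval, $\sin u$ varies by a factor of at most $2$. Hence $m_ih_i\le2\pi^2\Lambda/B^2$ there, and $\rho\le120(1+\Lambda)/B^2$.

In both cases, each $q$ has a rule $\pi^q$, depending only on $W$, with
$$\sum_kq_kb(\pi^q,k)=0,\qquad E_q(c-\eta_q)^2\le\rho_B.\tag{10}$$

**Estimated payoffs.** Fix a round. Let $f^i$ be the current map of reference $i$, and let $\pi$ be a grid rule depending only on $W$. Define
$$d^i(\pi,k)=E_k[(H-c)^2-(H-f^i)^2],\qquad v^i(\pi,k)=E_k(c-f^i)^2.$$
By Eq. 5,
$$u=\sum_jg_j(Z)\,b(\pi,j)\qquad\text{and}\qquad\hat d^i=\sum_jg_j(Z)\,d^i(\pi,j)$$
have means $b(\pi,k)$ and $d^i(\pi,k)$ in class $k$. Both have norm at most $G$. If $\Gamma<\infty$, the Cauchy–Schwarz inequality also gives
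$$|d^i(\pi,j)|\le2E_j|c-f^i|\le2\sqrt{\Gamma\,v^i(\pi,k)}\qquad\text{for all }j,k.$$

Let $L=\log3N$. We may assume $L\le T$; otherwise the Brier bound is trivial, and we run the construction with the single reference $f^1$ (for $T=1$ both bounds are trivial). Choose
$$(\lambda,\zeta)=\big(G^{-1}\sqrt{L/T},\ G\sqrt{L/T}\big)\qquad\text{or}\qquad(\lambda,\zeta)=\big(1/(8G^2\Gamma),\ 0\big),$$
according to which term attains the minimum in the theorem. In both cases $|\lambda\hat d^i|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$E_ke^{\lambda\hat d^i}\le1+\lambda\big(d^i(\pi,k)+\tfrac12v^i(\pi,k)+\zeta\big).\tag{11}$$

**The forecaster.** Put $A=1+\lambda(2\rho_B+\zeta)$. Starting from $X_0=0$ and $w^i_0=1$, maintain
$$X_t=X_{t-1}+u_t,\qquad w^i_t=w^i_{t-1}e^{\lambda\hat d^i_t}/A,\qquad\Phi_t=\|X_t\|^2+\frac{G^2T}N\sum_iw^i_t .$$
By Eq. 11, playing $\pi$ gives $\mathbb E^t\Phi_t\le\Phi_{t-1}+G^2+D(\pi,Y_t)$, where
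$$D(\pi,k)=2\langle X_{t-1},b(\pi,k)\rangle+\frac{\lambda G^2T}{AN}\sum_iw^i_{t-1}\big(d^i(\pi,k)+\tfrac12v^i(\pi,k)-2\rho_B\big).$$
This is affine in $\pi$. For $\pi^q$, the $q$-average of $d^i+v^i/2$ is
$$E_q(c-\eta_q)^2-E_q(f^i-\eta_q)^2+\tfrac12E_q(c-f^i)^2\le2E_q(c-\eta_q)^2\le2\rho_B .$$
Together with Eq. 10, this gives $\sum_kq_kD(\pi^q,k)\le0$. By the minimax theorem, some rule has $\max_kD(\pi,k)<G^2$. Play the first such rule in a fixed countable $L^1$-dense family, which makes the choice measurable.

**The bounds.** It follows that $\mathbb E\Phi_t\le3G^2T$ for all $t\le T$. Eq. 6 with $M=3G$, $\beta=0$ and $B+1$ grid points gives the calibration bound.

Also $\mathbb Ew^i_T\le3N$. Jensen's inequality gives
$$\mathbb E[\mathrm{Br}-\mathrm{Br}(f^i)]=\frac1T\,\mathbb E\sum_t\hat d^i_t\le2\rho_B+\zeta+\frac L{\lambda T}.$$
Substituting $(\lambda,\zeta)$ completes the proof. □

## G Proof of Theorem 6

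**Upper bound.** Use as references the curves $\eta_q$ for the at most $(T+1)^K$ possible frequency vectors $q$. On a fixed label sequence, the reference $\eta_{\bar q}$ has expected Brier score $\mathrm{Br}^*(\bar q)$. Apply Theorem 5 with
$$B=\Big\lceil\max\Big\{8/\kappa,\ \sqrt{480(1+\Lambda)/\rho}\Big\}\Big\rceil .$$
Then $2\rho_B\le\rho/2$. The remaining Brier term is $O(\log T/T)$, which is at most $\rho/2$ for large $C_0$. The calibration error is $O(T^{-1/2}\rho^{-1/4})$.

**Lower bound.** Draw labels i.i.d. from the uniform prior $q$. The function $\mathrm{Br}^*$ is concave, being a minimum of linear functions of the prior. Averaging the constraint over label sequences gives $\mathbb E\,\mathrm{Br}\le\mathrm{Br}^*(q)+\rho$. Since $H_t$ and $c_t$ are independent given $W_t$,
$$\mathbb E\sum_t(c_t-\eta_q(W_t))^2\le\rho T .$$

Since $Z$ does not determine $H$, there are $\tau,p>0$ such that $\eta_t$ and $\eta_q(W_t)$ both lie in $[\tau,1-\tau]$ with probability $p$. Call a round *good* if this happens and $|c_t-\eta_q(W_t)|\le r$, where $r=\sqrt{2\rho/p}$. By Markov's inequality, the number $n_0$ of good rounds satisfies $\mathbb En_0\ge pT/2$.

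Let $n_1$ be the largest number of values $\eta_q(W_t)$ in a subinterval of $[\tau,1-\tau]$ of length at most $2r$. On that range, $\eta_q(W)$ has density at most $\Lambda/(\tau(1-\tau))$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function has expected uniform error $O(T^{-1/2})$. Therefore
$$\mathbb En_1=O(Tr+\sqrt T)=O(T\sqrt\rho).$$

Each forecast value receives at most $n_1$ good rounds, so $\sum_c\sqrt{n(\{c\})}\ge n_0/\sqrt{n_1}$ whenever $n_0>0$. The event $n_1>4\,\mathbb En_1/p$ has probability at most $p/4$, so it contributes at most $pT/4$ to $\mathbb En_0$. Eq. 8 gives
$$R\ge\frac\tau4\cdot\frac{pT/4}{\sqrt{4\,\mathbb En_1/p}}=\Omega\big(\sqrt T\rho^{-1/4}\big).\qquad\square$$

## H Proof of Theorem 7

The confusion matrix is triangular with positive diagonal, so it is invertible.

Take $T$ large, and let $\epsilon=T^{-1/15}$ and $w=60\epsilon^4$. For $x\in[\epsilon,2\epsilon]$, put $\delta=x/(1-x)\le3\epsilon$ and use the prior proportional to $(1,2\delta,2\delta^2,2\delta^3)$. Predicted classes $1,2,3$ then have precision exactly $1-x$. Predicted class $4$ has precision $1$ and probability at most $\delta^3$. Hence
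$$\mathbb E|\eta_t-(1-x)|\le x\delta^3\le w .$$

Use $M=\lfloor\epsilon/(9w)\rfloor=\Theta(\epsilon^{-3})$ blocks of $n=\lfloor T/M\rfloor$ rounds, with fixed labels in any leftover rounds. In block $j$, draw labels independently from the prior with $x_j=\epsilon+9wj$.

Since $nw=\Theta(T^{8/15})$, we are done if $2R>nw$. Otherwise apply Eq. 7 to block $j$ with $\varphi(c)=\operatorname{sign}(c-1+x_j)$:
$$\mathbb E\sum_t|c_t-(1-x_j)|\le2R+nw\le2nw .$$

By Markov's inequality, in expectation at least $n/2$ forecasts in block $j$ lie in $A_j=[1-x_j-4w,\ 1-x_j+4w]$. These intervals are disjoint. After discarding rounds with $\hat Y_t=4$, at least $n/4$ remain in expectation, and they have $\eta_t\in[\epsilon,1-\epsilon]$. Eq. 8 with $\tau=\epsilon$ gives
$$R\ge\frac{\epsilon M\sqrt n}{16}=\Omega\big(\sqrt{T/\epsilon}\big)=\Omega(T^{8/15}).$$
Dividing by $T$ proves the theorem. □
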